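# A SHORT PROOF OF THE MULTIPLIER RULE FOR HENIG PROPER EFFICIENCY UNDER IMPROVEMENT SETS IN REAL LINEAR SPACES

Claude

*Autonomous unpublished manuscript*

Liang, He and Zhang characterized the Henig proper efficient solutions of a constrained set-valued equilibrium problem by a Lagrange multiplier rule, assuming a based ordering cone, the Slater condition and v-near subconvexlikeness. We give a short proof of their theorem under the same hypotheses, with the usual convention that mappings have nonempty values. The Slater condition places the origin in one algebraically open convex set, and Henig efficiency keeps that set disjoint from the negative of the base. The Hahn–Banach theorem, which is the only result quoted in this proof, then yields all the required properties of the multipliers. Their two linear scalarization theorems are recovered from the same lemma, under their original hypotheses.

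**Keywords:** Vector equilibrium problems; Improvement sets; Henig proper efficiency; Lagrange multipliers; Scalarization

**MSC2010:** 49K27; 90C29

## 1. Introduction

Improvement sets allow exact and approximate solutions of vector problems to be treated together. They were introduced by Chicco et al. [1] in finite dimensions and carried over to topological linear spaces by Gutiérrez et al. [2]. For spaces without a topology, Adán and Novo [3, 4] developed weak and proper efficiency by means of the vector closure, and Zhou et al. [5] studied approximate Henig efficiency. Gutiérrez et al. [6] joined these two lines of work and obtained scalarizations and multiplier rules for vector optimization problems. For constrained vector equilibrium problems in locally convex spaces, optimality conditions for Henig solutions were given by Gong [7] and Long et al. [8].

Liang, He and Zhang [9] treated set-valued equilibrium problems under improvement sets in real linear spaces. Their main result [9, Theorem 4.1] is a multiplier rule for Henig proper efficient solutions. Its proof follows the customary route. A disjointness relation is passed from the image of the problem to its conic hull and then to the vector closure, which is separated from the negative of the product of a dilating cone and the constraint cone. This produces only a nonzero pair $(\varphi,\psi)$. One must still exclude $\varphi=0$, and then convert positivity on the dilating cone into uniform positivity on the base.

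We separate a different pair of sets. The absorbent set that dilates the base $B$ is added to the image instead, and the resulting set is separated from $-B\times\{0\}$. By the Slater condition, the enlarged image has the origin in its algebraic interior. The separating hyperplane therefore misses the origin, and this already says that $\inf\varphi(B)>0$. There is no degenerate case, and nothing about the interior, pointedness or dual of a dilating cone is needed.

The ingredients are classical, and our contribution is their arrangement. Reading a constraint qualification as an interiority condition at the origin comes from perturbational duality [10]. Enlarging the image by a cone is standard in image space analysis [11]. Obtaining strong separation by adding an absorbent convex set is also well known; see Mohammadi and Soleimani-damaneh [12, Theorem 4.2], which is the closest statement to our Lemma 2.3 that we know.

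Section 2 fixes the notation and proves the separation lemma. Section 3 applies it to the scalarization theorems of [9]. Section 4 proves the main theorem and can be read directly after Section 2.

## 2. Preliminaries

Let $X,Y,Z$ be real linear spaces, and let $C\subset Y$ and $D\subset Z$ be nontrivial pointed convex cones. The algebraic dual of a real linear space $W$ is written $W^*$. For $\emptyset\ne K\subset W$, put
$$\operatorname{cone}(K)=\{tk\mid t\ge0,\ k\in K\},\qquad K^+=\{\ell\in W^*\mid \ell\ge0\text{ on }K\}.$$
We write $C^{+i}$ for the set of $\varphi\in Y^*$ that are positive on $C\setminus\{0\}$.

**Definition 2.1** ([3, 13]). The algebraic interior and the vector closure of $K\subset W$ are
$$\operatorname{cor}(K)=\{k\in K\mid \forall v\in W\ \exists\lambda'>0\ \forall\lambda\in[0,\lambda']:\ k+\lambda v\in K\},$$
$$\operatorname{vcl}(K)=\{k\in W\mid \exists v\in W\ \forall\lambda'>0\ \exists\lambda\in[0,\lambda']:\ k+\lambda v\in K\}.$$
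Restricting $v$ to $\operatorname{span}(K-K)$ in the first formula defines $\operatorname{icr}(K)$. The set $K$ is *solid* if $\operatorname{cor}(K)\neq\emptyset$, *relatively solid* if $\operatorname{icr}(K)\ne\emptyset$, and *absorbent* if $0\in\operatorname{cor}(K)$. It is *algebraically open* if $K=\operatorname{cor}(K)$, *v-closed* if $K=\operatorname{vcl}(K)$, and *balanced* if $\lambda K\subset K$ whenever $|\lambda|\le1$.

**Definition 2.2** ([2]). A nonempty set $E\subset Y$ is an *improvement set* if $0\notin E$ and $E+C=E$.

We fix an improvement set $E$, a nonempty set $A\subset X$ and a mapping $F:A\times A\rightrightarrows Y$. All set-valued mappings have nonempty values. Images of sets are unions, so that $F(x,A)=\bigcup_{y\in A}F(x,y)$.

**Definition 2.3** ([6]). (i) For $\emptyset\neq K\subset W$, a mapping $\Phi:A\rightrightarrows W$ is *v-nearly $K$-subconvexlike* on $A$ if $\operatorname{vcl}(\operatorname{cone}(\Phi(A)+K))$ is convex.

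(ii) A mapping $\Phi:A\rightrightarrows Y$ is *relatively solid generalized $E$-subconvexlike* on $A$ if $\operatorname{icr}(C)\ne\emptyset$ and $\operatorname{cone}(\Phi(A)+E)+\operatorname{icr}(C)$ is convex and relatively solid.

The next two statements are textbook facts.

**Lemma 2.1.** If $K$ is convex, then $\operatorname{cor}(K)$ is convex and algebraically open.

*Proof.* Let $k\in\operatorname{cor}(K)$, $k'\in K$ and $0<s\le1$. For every $v$ and all small $\lambda\geq0$,
$$sk+(1-s)k'+\lambda v=s(k+\lambda v/s)+(1-s)k'\in K.$$
Hence $sk+(1-s)k'\in\operatorname{cor}(K)$. This gives convexity, and the choice $k'=k+\lambda'v\in K$ gives openness. □

**Lemma 2.2** (Hahn–Banach; [13, Theorem 3.14]). Let $N,N'\subset W$ be disjoint nonempty convex sets, with $N$ algebraically open. Then there are $\ell\in W^*$ and $\alpha\in\mathbb R$ such that $\ell>\alpha$ on $N$ and $\ell\le\alpha$ on $N'$.

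Every functional produced by a necessity proof below comes from the following lemma.

**Lemma 2.3.** Let $M,U,T\subset W$ be nonempty, with $T$ convex and $U$ convex and algebraically open. Suppose that $\operatorname{cone}(M)$ or its vector closure is convex, and put $N=\operatorname{cone}(M)+U$. If
$$0\in N\qquad\text{and}\qquad N\cap(-T)=\emptyset, \tag{1}$$
then some $\ell\in W^*$ satisfies $\ell\ge0$ on $M$ and $\inf\ell(T)>0$.

*Proof.* Let $k\in\operatorname{vcl}(\operatorname{cone}(M))$ and $u\in U$. By Definition 2.1, there are $v\in W$ and $\lambda\ge0$ with $k+\lambda v\in\operatorname{cone}(M)$ and $u-\lambda v\in U$. Adding gives $k+u\in N$. Thus $N=\operatorname{vcl}(\operatorname{cone}(M))+U$, and $N$ is convex under either assumption. As a union of translates of $U$, it is algebraically open.

By Lemma 2.2, there are $\ell$ and $\alpha$ with $\ell>\alpha$ on $N$ and $\ell\ge-\alpha$ on $T$. Since $0\in N$, we have $-\alpha>0$. For $m\in M$ and $u\in U$, the inequality $t\ell(m)+\ell(u)>\alpha$ holds for all $t>0$, so $\ell(m)\ge0$. □

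The unconstrained problem of [9] asks for $\bar x\in A$ with
$$\text{(UGVEP)}\qquad F(\bar x,A)\cap(-E)=\emptyset.$$

**Definition 2.4** ([9]). The sets of *weakly efficient* and of *$E$-Benson proper efficient* solutions of (UGVEP) are
$$WE(F,A;E)=\{x\in A\mid F(x,A)\cap(-\operatorname{cor}(E))=\emptyset\},$$
$$BE(F,A,C;E)=\{x\in A\mid \operatorname{vcl}(\operatorname{cone}(F(x,A)+E))\cap(-C)=\{0\}\}.$$

## 3. Linear scalarization

For $\varphi\in Y^*$, let $\sigma_E(\varphi)=\inf\varphi(E)$ and
$$S_\varphi(F,A;E)=\{x\in A\mid \inf\varphi(F(x,A))\ge-\sigma_E(\varphi)\}.$$
In the proofs of this section, $x\in A$ is fixed and $M=F(x,A)+E$. Then $x\in S_\varphi(F,A;E)$ means exactly that $\varphi\ge0$ on $M$.

**Theorem 3.1** ([9, Theorem 3.1]). Let $C$ be solid. Suppose that, for every $x\in A$, we have $0\in F(x,x)$ and $F(x,\cdot)$ is v-nearly $E$-subconvexlike on $A$. Then
$$WE(F,A;E)=\bigcup_{\varphi\in E^+\setminus\{0\}}S_\varphi(F,A;E).$$

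*Proof.* Necessity. Let $x\in WE(F,A;E)$ and $c\in\operatorname{cor}(C)$. In Lemma 2.3 take $U=\operatorname{cor}(C)-c$ and $T=\{c\}$. Then $0\in U\subset N$. If $-c\in N$, then $t(z+e)+c'=0$ for some $t\ge0$, $z\in F(x,A)$, $e\in E$ and $c'\in\operatorname{cor}(C)$. As $C\ne Y$, we have $c'\ne0$, so $t>0$ and
$$-z=e+c'/t\in\operatorname{cor}(e+C)\subset\operatorname{cor}(E),$$
a contradiction. Thus (1) holds, and we obtain $\varphi\ge0$ on $M$ with $\varphi(c)>0$. Since $0\in F(x,x)$, we have $E\subset M$, so $\varphi\in E^+$.

Sufficiency. If $x\notin WE(F,A;E)$, then $0\in\operatorname{cor}(z+E)$ for some $z\in F(x,A)$. Hence $M$ is absorbent, and no nonzero linear functional is nonnegative on it. □

For Benson efficiency, [9] quotes a separation theorem for cones. The next lemma lets us use compactness instead. We rely on two elementary facts about a nonempty convex set in a finite-dimensional space [14, Section 6]. Its algebraic interior equals its interior. It also has a relative interior point, and the open segment from such a point to any point of the closure lies in the set.

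**Lemma 3.1.** If $C$ is v-closed and $C^+$ is solid, then $\operatorname{span}(C)$ is finite-dimensional and $C=\operatorname{cone}(B)$ for a compact convex set $B$ with $0\notin B$.

*Proof.* Fix $f\in\operatorname{cor}(C^+)$. For each $g\in Y^*$ there is $\lambda>0$ with $f\pm\lambda g\in C^+$, that is, $\lambda|g|\le f$ on $C$. Hence $f>0$ on $C\setminus\{0\}$, the convex set $B=\{c\in C\mid f(c)=1\}$ generates $C$, and every linear functional is bounded on $B$.

If $B$ contained an infinite linearly independent sequence $(b_n)$, some $g\in Y^*$ would satisfy $g(b_n)=n$ for all $n$. So $B$ is a bounded subset of a finite-dimensional space. There the segment property gives $\operatorname{cl}(C)\subset\operatorname{vcl}(C)=C$, so $B$ is also closed. □

**Theorem 3.2** ([9, Theorem 3.2]). Let $C$ be v-closed and $C^+$ solid. Suppose that $F(x,\cdot)$ is relatively solid generalized $E$-subconvexlike on $A$ for every $x\in A$. Then
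$$BE(F,A,C;E)=\bigcup_{\varphi\in C^{+i}}S_\varphi(F,A;E).$$

*Proof.* Necessity. Let $x\in BE(F,A,C;E)$, take $B$ from Lemma 3.1, and put
$$Q=\operatorname{cone}(M)+\operatorname{icr}(C),\qquad W=\operatorname{span}(Q-Q).$$
The set $Q$ is convex and $tQ=Q$ for $t>0$, so $Q+Q\subset Q\subset W$. From $M+C=M$ we get $C\subset Q-Q\subset W$ and $Q\subset\operatorname{cone}(M)\cup C$. Therefore $\operatorname{vcl}(Q)\subset\operatorname{vcl}(\operatorname{cone}(M))\cup C$. Benson efficiency and the pointedness of $C$ now give
$$\operatorname{vcl}(Q)\cap(-B)=\emptyset. \tag{2}$$

Fix $q\in\operatorname{icr}(Q)$. We claim that $Q-\varepsilon q$ is disjoint from $-B$ for some $\varepsilon>0$. Otherwise, by compactness, there are $\varepsilon_n\to0^+$ and $b_n\to b$ in $B$ with $\varepsilon_nq-b_n\in Q$. For $\lambda>0$, write
$$\lambda q-b=(\varepsilon_nq-b_n)+\big((\lambda-\varepsilon_n)q+b_n-b\big).$$
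The last term tends to $\lambda q$ in the finite-dimensional space $L=\operatorname{span}(B\cup\{q\})\subset W$. Since $\lambda q$ is interior to $Q\cap L$ in $L$, that term lies in $Q$ for large $n$. Hence $\lambda q-b\in Q$ for every $\lambda>0$, contrary to (2).

Apply Lemma 2.3 in $W$, with $Q$ in place of $M$, $U=\operatorname{icr}(Q)-\varepsilon q$ and $T=B$. Here $\operatorname{cone}(Q)=Q\cup\{0\}$ is convex and $0\in N\subset Q-\varepsilon q$, so (1) holds. Extend the resulting functional to $\varphi\in Y^*$. It is positive on $B$, so $\varphi\in C^{+i}$. For $m\in M$, $c\in\operatorname{icr}(C)$ and $\lambda>0$, we have $m+\lambda c\in Q$. Letting $\lambda\to0$ gives $\varphi(m)\ge0$.

Sufficiency. If $\varphi\in C^{+i}$ is nonnegative on $M$, then it is nonnegative on $\operatorname{vcl}(\operatorname{cone}(M))$ and negative on $(-C)\setminus\{0\}$. Hence $x\in BE(F,A,C;E)$. □

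**Remark 3.1.** The dimension and compactness arguments above are elementary forms of known properties of the finest locally convex topology; see [12, Theorems 3.9 and 4.3]. Cones with relatively solid duals are studied by Novo and Zălinescu [15].

## 4. Optimality conditions for (UGVEPC)

Let $G:A\rightrightarrows Z$ and $S=\{x\in A\mid G(x)\cap(-D)\ne\emptyset\}$. The constrained problem of [9] asks for $\bar x\in S$ with
$$\text{(UGVEPC)}\qquad F(\bar x,S)\cap(-E)=\emptyset.$$

**Definition 4.1** ([5]). A nonempty convex set $B\subset Y$ is a *base* of $C$ if $C=\operatorname{cone}(B)$ and $0\notin B+V$ for some balanced, absorbent, convex set $V\subset Y$. We put
$$B^{st}=\{\varphi\in Y^*\mid\inf\varphi(B)>0\}.$$

**Definition 4.2** ([9]). A point $\bar x\in S$ is an *$E$-Henig proper efficient solution* of (UGVEPC) with respect to a base $B$, written $\bar x\in HE(F,S,B;E)$, if some balanced, absorbent, convex set $V\subset Y$ satisfies
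$$0\notin B+V\quad\text{and}\quad\operatorname{cone}(F(\bar x,S)+E)\cap(-\operatorname{cone}(B+V))=\{0\}. \tag{3}$$

**Theorem 4.1** ([9, Theorem 4.1]). Suppose that

(i) $B$ is a base of $C$ and $E$ is an improvement set;

(ii) $\bar x\in S$, and $G(x_0)\cap(-\operatorname{cor}(D))\ne\emptyset$ for some $x_0\in A$;

(iii) $H(y)=F(\bar x,y)\times G(y)$ is v-nearly $E\times D$-subconvexlike on $A$.

Then $\bar x\in HE(F,S,B;E)$ if and only if there are $\varphi\in B^{st}$ and $\psi\in D^+$ with
$$\inf\{\varphi(z)+\psi(w)\mid y\in A,\ z\in F(\bar x,y),\ w\in G(y)\}\ \ge\ -\sigma_E(\varphi), \tag{4}$$
where $\sigma_E(\varphi)=\inf\varphi(E)$.

*Proof.* Necessity. Take $V$ as in (3). We apply Lemma 2.3 in $Y\times Z$ to
$$M=H(A)+E\times D,\qquad U=\operatorname{cor}(V)\times\operatorname{cor}(D),\qquad T=B\times\{0\}.$$
By (iii) and Lemma 2.1, it remains only to check (1) for $N=\operatorname{cone}(M)+U$.

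*The set $N$ contains the origin.* By (ii), $M$ contains a point $(a,-d)$ with $d\in\operatorname{cor}(D)$. For small $t>0$ we have $(-ta,td)\in U$, and so
$$(0,0)=t(a,-d)+(-ta,td)\in N.$$

*The set $N$ does not meet $-T$.* Suppose that
$$(-b,0)=t(a,w+d)+(v,d'),$$
where $b\in B$, $t\ge0$, $y\in A$, $a\in F(\bar x,y)+E$, $w\in G(y)$, $v\in V$ and $d,d'\in D$. The first coordinate gives $ta=-(b+v)\ne0$, so $t>0$. The second gives $w=-d-d'/t\in-D$, so $y\in S$. Then $ta$ is a nonzero point of the intersection in (3), which is impossible.

Lemma 2.3 now yields $(\varphi,\psi)\in Y^*\times Z^*$ with $\varphi\in B^{st}$ and
$$\varphi(z)+\psi(w)+\varphi(e)+\psi(d)\ge0\qquad\text{for all }(z,w)\in H(A),\ e\in E,\ d\in D.$$
In particular, $\psi$ is bounded below on the cone $D$, so $\psi\in D^+$. Setting $d=0$ and taking infima gives (4).

Sufficiency. The set $V=\{v\in Y\mid |\varphi(v)|<\inf\varphi(B)\}$ is balanced, absorbent and convex, and $\varphi>0$ on $B+V$. Hence $0\notin B+V$, and $\varphi$ is negative at every nonzero point of $-\operatorname{cone}(B+V)$. For $y\in S$, choose $w\in G(y)\cap(-D)$. By (4),
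$$\varphi(z+e)\ge-\psi(w)\ge0\qquad\text{for all }z\in F(\bar x,y),\ e\in E.$$
Thus $\varphi\ge0$ on $\operatorname{cone}(F(\bar x,S)+E)$, and (3) follows. □

**Remark 4.1.** The proof never uses the cone $C$, the improvement property of $E$ or the pointedness of $D$. With Henig efficiency defined by (3), the equivalence therefore holds under (ii) and (iii) for any nonempty set $E$, any nonempty convex set $B$ and any convex cone $D$.

**Remark 4.2.** The necessity proof in [9] does not use the point $x_0$, and it applies [9, Lemma 4.1] without checking that $\varphi\ne0$. On that route a further argument is needed, because the Slater condition cannot be dropped. To see this, take
$$A=X=Y=Z=\mathbb R,\quad C=D=\mathbb R_+,\quad B=\{1\},\quad E=(0,\infty),$$
with $F(x,y)=\{y-x\}$, $G(y)=\{y^2\}$ and $\bar x=0$. Then $S=\{0\}$, condition (3) holds with $V=(-1,1)$, and $\operatorname{vcl}(\operatorname{cone}(M))=\mathbb R\times\mathbb R_+$ is convex. However, (4) would require $\varphi y+\psi y^2\ge0$ for all real $y$ with $\varphi>0$, which is impossible.

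The convention of nonempty values, which is implicit in [9], is needed as well. Redefining $G(1)=\{-1\}$ and $F(0,1)=\emptyset$ in this example makes (ii) true while leaving $M$ and $F(0,S)$ unchanged.
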